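# Short proofs for exact approaches to row layout problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multi-row facility layout problem, departments of given lengths are placed in $m$ rows so as to minimize a non-negatively weighted sum of the horizontal distances between their centers. The exact method of Fischer, Fischer and Hungerländer rests on their theorem that a mixed-integer model with betweenness and distance variables formulates this problem when the row assignment is fixed. We give a short, self-contained proof of this theorem. Non-overlap is checked for one pair of departments at a time, so neither the 3-cycle inequalities nor a description of linear orderings is needed. We also reprove the two structural results that speed up their method when the row assignment is free. One folding map balances the two longest rows of an optimal space-free layout. If spaces are allowed, some optimal layout of $n$ departments is no wider than the $\lfloor n/(m+1)\rfloor+\lceil n/(m+1)\rceil$ longest departments together. For $m=2$ this is the known bound, and for no $n$ and $m$ can this number of departments be lowered.

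**Keywords** Facility layout · Integer programming · Betweenness variables · Non-expansive maps

**Mathematics Subject Classification** 90C11 · 90C27 · 90B80

## 1 Introduction

This paper concerns the proofs behind the exact approach of Fischer, Fischer and Hungerländer [6] to the *Multi-Row Facility Layout Problem* (MRFLP). We first define the problems involved and then recall how they have been modeled.

**The multi-row facility layout problem** We are given $m$ rows, departments $[n]:=\{1,\dots,n\}$ with lengths $\ell_i>0$, and connectivities $w_{ij}\ge 0$, $i<j$. A *layout* gives each department $i$ a row $r_i\in[m]$ and a center $p_i\in\mathbb R$. We identify the department with the closed interval

$$[a_i,b_i]:=\left[p_i-\tfrac{\ell_i}{2},\,p_i+\tfrac{\ell_i}{2}\right]$$

and require

$$b_i\le a_j\quad\text{or}\quad b_j\le a_i\qquad\text{whenever } i\ne j \text{ and } r_i=r_j. \tag{1}$$

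The MRFLP asks for a layout of minimum *cost* $\sum_{i<j}w_{ij}|p_i-p_j|$. Only horizontal distances count throughout this paper. This is distance type 1 in [6].

Two variants are needed. In the FR-MRFLP the row assignment $r$ is fixed in advance. In the space-free problem SF-MRFLP the departments of each row $h$ must fill an interval $[0,L_h]$, where $L_h=0$ for an empty row.

**Related work** Expressing a disjunction such as (1) by a binary variable and two big-$M$ inequalities is a classical device, see Manne [9] for scheduling and Love and Wong [8] for a single row. It also underlies the double-row models in [2,5]. Amaral [1] modeled the single-row problem with betweenness variables. The FR-MRFLP model of [6] combines both ideas, and the MRFLP is then solved by enumerating row assignments.

The correctness of this model is the main theorem of [6] (Theorem 4 there), and the proof given there is the only one we know of. It has three steps. The 3-cycle inequalities are derived from the betweenness constraints [6, Remark 1]. The known description of linear orderings by these inequalities is invoked. Finally, the big-$M$ constraints are summed along each row.

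Two further results of [6] shorten the enumeration. The first balances the two longest rows of a space-free layout [6, Lemma 6 and Corollary 8]. The second bounds the width of some optimal double-row layout [6, Lemma 10], and smaller bounds for $m\ge3$ are left open there. For departments of equal length, Anjos, Fischer and Hungerländer [3] bounded the space needed to retain an optimal multi-row layout.

**Illustration** Call $f\colon\mathbb R\to\mathbb R$ *non-expansive* if $|f(y)-f(z)|\le|y-z|$ for all $y,z$. As $w\ge0$, applying such a map to all centers cannot increase the cost. For example, let one row consist of $[0,4]$, $[4,7]$, $[7,8]$ and another of $[0,2]$. Folding the line at $5$ sends $[7,8]$ to $[2,3]$ and $[4,7]$ to the interval $[3,6]$ around the image of its center. Both now fit at the end of the second row. The row lengths change from $8$ and $2$ to $4$ and $6$ at no extra cost, whatever the connectivities are.

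**Contributions and outline** In Sect. 2 we prove the main theorem of [6] without any of the three steps above. The point is that the model already contains the classical disjunction for each pair of departments. The order within a row then comes from the real line. We also prove that the model retains an optimal layout, a direction left implicit in [6].

Section 3 treats the two structural results, on which Sect. 2 does not depend. For the first, a folding map replaces the comparison of distances between four classes of departments. Our proof of the second is about as long as the original one, but it gives a sharp bound for every number of rows. Section 4 concludes. No result from the literature is assumed in any proof.

## 2 Correctness of the MILP model for a fixed row assignment

We begin by restating the model of [6, Sect. 4]. Fix $r$ and put $R_l:=\{i\in[n]: r_i=l\}$. Two dummy departments $n+1$ and $n+2$ stand for the left and the right border, and $\tilde R_l:=R_l\cup\{n+1,n+2\}$.

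For distinct $i,h,j\in\tilde R_l$ there is a binary variable $x_{ihj}$, also written $x_{jhi}$, meant to indicate that $h$ lies between $i$ and $j$. For $1\le i<j\le n+1$ there is a distance variable $d_{ij}\ge0$. Below, $l$ ranges over $[m]$, and the departments in each constraint are pairwise distinct. The model $\mathrm{IP}_{\text{FR-MRFLP}}$ minimizes $\sum_{1\le i<j\le n}w_{ij}d_{ij}$ subject to

$$x_{ijk}+x_{ikj}+x_{jik}=1,\qquad i,j,k\in\tilde R_l, \tag{2}$$

$$x_{(n+1)i(n+2)}=1,\qquad i\in[n], \tag{3}$$

$$x_{ihj}=0,\qquad h\in\{n+1,n+2\},\ i,j\in\tilde R_l, \tag{4}$$

$$x_{ji(n+1)}=x_{ij(n+2)},\qquad i,j\in R_l, \tag{5}$$

$$x_{ihj}+x_{ihk}+x_{jhk}\le2,\quad x_{ihj}\le x_{ihk}+x_{jhk},\qquad i,j,k,h\in\tilde R_l, \tag{6}$$

$$d_{j(n+1)}-d_{i(n+1)}\ge M(x_{ji(n+1)}-1)+\tfrac{\ell_i+\ell_j}{2},\qquad i,j\in R_l, \tag{7}$$

$$d_{i(n+1)}\ge\tfrac{\ell_i}{2},\qquad i\in[n], \tag{8}$$

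$$d_{ij}\ge\pm\left(d_{i(n+1)}-d_{j(n+1)}\right),\qquad 1\le i<j\le n. \tag{9}$$

**Theorem 1** ([6, Theorem 4]) *For every row assignment and $M=\sum_{i=1}^n\ell_i$, the model $\mathrm{IP}_{\text{FR-MRFLP}}$ formulates the FR-MRFLP. More precisely:*

*(a) For every feasible $(x,d)$, the centers $p_i:=d_{i(n+1)}$ form a layout, and $d_{ij}\ge|p_i-p_j|$ for all $i<j\le n$.*

*(b) Every layout contained in $[0,M]$ arises in this way from a feasible $(x,d)$ with $d_{ij}=|p_i-p_j|$ for all $i<j\le n$.*

*(c) Some optimal layout is contained in $[0,M]$.*

*Hence the two optimal values agree, and every optimal $(x,d)$ yields an optimal layout, with $d_{ij}=|p_i-p_j|$ whenever $w_{ij}>0$.*

*Proof* With $p_i=d_{i(n+1)}$, constraint (7) becomes

$$a_j-b_i\ge M(x_{ji(n+1)}-1). \tag{7'}$$

(a) Let $i\neq j$ share a row. By (2) and (4) we have $x_{ji(n+1)}+x_{ij(n+1)}=1$. So one of these two variables equals one, and (7') gives (1). The bound on $d_{ij}$ is (9).

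(b) Put $p_{n+1}:=0$, $p_{n+2}:=M$ and $d_{ij}:=|p_i-p_j|$, and let $x_{ihj}=1$ exactly if $p_h$ lies between $p_i$ and $p_j$. Then (2)–(5), (8) and (9) are immediate. The point $p_h$ separates either none or two of the three pairs among $p_i,p_j,p_k$, which gives (6). If $i$ is left of $j$, then (7') holds by (1). Otherwise it says $b_i-a_j\le M$, which is true in $[0,M]$.

(c) Given a layout, close its gaps: let $f(z)$ be the total length of the set $(-\infty,z]\cap\bigcup_i[a_i,b_i]$. The map $f$ is non-decreasing and non-expansive, takes values in $[0,M]$, and acts on each department as a translation. So it produces a layout in $[0,M]$ with the same rows and no larger cost. The layouts in $[0,M]$ form a compact set, so one of them is optimal. □

Part (a) did not use the transitivity constraints (6). They are, however, what gives the remaining binary variables their intended meaning.

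**Remark 2** In every feasible solution, $x$ is the betweenness vector of the layout in (a), with the dummies placed at the two ends. Indeed, the proof of (a) shows that $x_{jh(n+1)}$ has the right value for $j,h\in R_l$. Constraint (3) settles $j=n+2$, and (4) settles the variables with a dummy in the middle. For binary values, (6) says that $x_{ihj}+x_{ihk}+x_{jhk}$ is even, as is familiar from the cut polytope [4]. Taking $k=n+1$ gives

$$x_{ihj}\equiv x_{ih(n+1)}+x_{jh(n+1)}\pmod 2$$

for all other variables. So $x_{ihj}=1$ if and only if exactly one of $i,j$ lies to the right of $h$.

## 3 Combinatorial properties of optimal layouts

From now on the row assignment is part of the optimization. Section 3.1 deals with space-free layouts, and Sect. 3.2 with layouts in which spaces are allowed.

### 3.1 Balancing space-free layouts by folding

The next lemma contains the bound $L_1-L_2\le\max_{i\in R_1}\ell_i$ of [6, Lemma 6 and Corollary 8]. The idea of moving the end of the longest row to the second row in reverse order is taken from there. Viewing this move as a fold removes the need to compare distances case by case.

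**Lemma 3** *For $m\ge2$ the SF-MRFLP has an optimal layout with $L_1\ge\dots\ge L_m$ in which the last department of row 1 has length at least $L_1-L_2$.*

*Proof* There are finitely many space-free layouts. Take an optimal one whose longest row is as short as possible, and number the rows by non-increasing length.

Suppose the claim fails. Then the center of the last department of row 1 lies to the right of $c:=(L_1+L_2)/2$. Since $L_2\le c$, the departments with center greater than $c$ fill a final segment $[s,L_1]$ of row 1. The midpoint of this segment also exceeds $c$, so $s>L_2$.

Reflect the segment at $c$. Its image $[L_2,\,L_1+L_2-s]$ can be appended to row 2, which gives a space-free layout with all rows shorter than $L_1$. The new centers are the images of the old ones under the non-expansive map $z\mapsto c-|z-c|$. So the new layout is optimal as well, a contradiction. □

The bound cannot be improved in general. Equality is forced for $n=1$ and any $m\ge 2$, and also for two rows and any odd number of departments of equal length.

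### 3.2 Reducing the big-M value for any number of rows

Define

$$K:=\left\lfloor\frac{n}{m+1}\right\rfloor+\left\lceil\frac{n}{m+1}\right\rceil\le n .$$

For $m=2$ we have $n-K=\lfloor(n+1)/3\rfloor$, so in that case the following statement is [6, Lemma 10].

**Lemma 4** *Let $m\ge1$ and $\ell_1\le\dots\le\ell_n$. The MRFLP has an optimal layout contained in an interval $[0,t]$ with*

$$t\le\sum_{i=n-K+1}^{n}\ell_i. \tag{10}$$

As in [6], we take a narrowest optimal layout, try to push its right part to the left, and count along a minimal cover. The difference is that we cover by the *halves* $[a_i,p_i]$ and $[p_i,b_i]$ of the departments.

Changes of rows are handled by the standard greedy coloring of intervals, see, e.g., [7]: *given centers admit a row assignment satisfying (1) if no $m+1$ departments have a common interior point.* To see this, process the departments by non-decreasing left end. The earlier departments that overlap $h$ all contain the points just to the right of $a_h$. So there are at most $m-1$ of them, and a row is free for $h$.

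*Proof of Lemma 4* There are finitely many row assignments. By Theorem 1(c) and compactness, there is thus a smallest $t$ such that $[0,t]$ contains an optimal layout. Fix such a layout. Then $\min_i a_i=0$ and $\max_i b_i=t$.

Call a point *crowded* if it lies in at least $m+1$ departments. Two of these share a row, so the point is an end point of both. Hence the set $Y$ consisting of $0$, $t$ and the crowded points is finite.

*Step 1: If $y<y'$ are consecutive in $Y$, then two halves cover $[y,y']$.*

Let $j$ have the largest center among the departments with $a_j\le y$. Let $i$ have the smallest center among those with $b_i\ge y'$. If $p_i\le p_j$, then $[a_j,p_j]\cup[p_i,b_i]$ covers $[y,y']$.

Suppose instead that $p_j<p_i$, and move all departments with center greater than $p_j$ to the left by $\varepsilon>0$. By the choice of $j$ and $i$, in the original layout

$$\text{moved departments have } a_h>y,\qquad\text{unmoved departments have } b_h<y'. \tag{11}$$

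Choose $\varepsilon$ so small that the moved centers stay greater than $p_j$, the moved left ends stay positive, and disjoint departments stay disjoint. Then no distance grows, and by (11) all departments end up in $[0,t)$.

By the minimality of $t$, the new centers admit no row assignment. So some $m+1$ departments now have a common interior point. They had none before, so they include a moved and an unmoved department. Before the move they intersected pairwise, and therefore all of them contained the largest of their left ends. This point is crowded, and by (11) it lies strictly between $y$ and $y'$, a contradiction.

*Step 2: At most $2K$ halves cover $[0,t]$.*

By Step 1 there is a sequence $0=y_0<y_1<\dots<y_q=t$ in $Y$ such that each $[y_{k-1},y_k]$ is covered by two halves. Choose one with $q$ minimal. No department contains both $y_k$ and $y_{k+2}$, since its two halves would allow us to omit $y_{k+1}$.

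The points $y_1,y_3,y_5,\dots$ therefore lie in pairwise disjoint, non-empty sets of departments. There are $\lceil q/2\rceil$ such points, and those different from $t$ are crowded. Consequently

$$\lfloor q/2\rfloor(m+1)\le n\qquad\text{and}\qquad(\lceil q/2\rceil-1)(m+1)<n,$$

so $q=\lfloor q/2\rfloor+\lceil q/2\rceil\le K$.

Thus $t$ is at most the total length of the $2K$ longest halves, which is the right-hand side of (10). □

The following example shows that $K$ cannot be replaced by $K-1$, for any $n$ and $m$. Take departments $u_1,\dots,u_K$ of length $1$, and disjoint sets $H_1,\dots,H_{\lfloor K/2\rfloor}$, each consisting of $m-1$ departments of length $1+1/K$. These are $K+(m-1)\lfloor K/2\rfloor\le n$ departments. Any remaining ones get length $1$. Form the groups

$$C_k:=\{u_k,u_{k+1}\}\cup H_{\lceil k/2\rceil},\qquad k\in[K-1],$$

and let $w_{ij}$ be the number of groups containing both $i$ and $j$. Each group then contributes the sum of its pairwise distances to the cost.

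Let $\delta_k$ be the distance between the outermost centers of $C_k$. The group contributes at least $m\delta_k$. Two of its $m+1$ members share a row, so $\delta_k\ge1$, and equality forces these two to be $u_k$ and $u_{k+1}$.

All groups contribute exactly $m$ if we center $u_k$ at $k$ in row 1, center the members of $H_h$ at $2h$ in the other rows, and put the remaining departments far away. Hence every optimal layout has $u_1,\dots,u_K$ in a single row, and its width is at least $K$. The $K-1$ longest departments have total length at most $(K-1)(1+1/K)<K$.

**Remark 5** The proofs of Theorem 1(a) and (b) work for every $M>0$. Let $M$ be the right-hand side of (10). Then the minimum of $\mathrm{IP}_{\text{FR-MRFLP}}$ over all row assignments is still the optimal value of the MRFLP, and assignments that put total length greater than $M$ into one row can be skipped. For an individual row assignment, this smaller $M$ need not preserve the optimal value.

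## 4 Conclusion and future work

The correctness of the FR-MRFLP model of [6] follows from one disjunction per pair of departments and from closing the gaps of a layout. A second non-expansive map, the fold, balances space-free layouts. Covering by half departments gives a sharp width bound for every number of rows, which answers the question raised in [6, Sect. 5.2].

The arguments of Sect. 3 move departments between rows, so they rely on distances being purely horizontal. We have not tested how much the smaller big-$M$ value speeds up the enumeration for $m\ge3$, and leave this for future work.
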